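# What does each layer add to an infinite width bounded norm network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the norm that a ReLU network of depth $L$ and unrestricted width needs in order to approximate a given function. Savarese et al. (2019) computed it for one input and $L=2$. For one input and every $L\ge3$, we show that the minimal path norm is exactly $\max(\frac12(V+E),E)$, where $V=\int|f''|$ and $E=|f'(-\infty)|+|f'(+\infty)|$. With two or more inputs, we show that *every* additional layer strictly enlarges the class of functions of finite cost, for both the Euclidean norm and the path norm. Specifically, for each $K\ge3$ there is a function on the plane with Euclidean cost at most one at depth $K$ whose $\epsilon$-approximation at any depth $L<K$ requires path norm $\epsilon^{-(K-L)/(12K)}$. Such a separation was previously known only against networks with one hidden layer.

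## 1 Introduction

Once the width of a ReLU network is unrestricted, one hidden layer suffices to approximate any continuous function on a compact set. Depth can then matter only through the size of the weights that the approximation requires. Savarese, Evron, Soudry and Srebro (2019) determined this *representation cost* for two-layer networks with one input, penalized by the squared Euclidean norm of their weights:

$$\overline R_2(f)=\max\Big(\int|f''|,\ |f'(-\infty)+f'(+\infty)|\Big).\tag{1}$$

They asked what happens with several inputs, and whether the cost $\overline R_L$ of fully connected networks changes with the depth $L$.

For two layers and several inputs, Ongie et al. (2020) described the cost through the Radon transform. They also found a function of finite cost at depth three and infinite cost at depth two. Ongie and Parhi (2026) developed the function spaces attached to the Euclidean cost at all depths, and showed that they are nested and that the first inclusion is strict. For the closely related path norm, Nakhleh and Nowak (2026) proved that in one dimension depth enlarges the unit ball by at most a constant factor. Parkinson et al. (2024) and Maiale (2026) obtained further separations, again between depths two and three. To our knowledge, no function was known to have finite cost at some depth but infinite cost at depth three.

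In this paper we treat all depths. In Theorem 3.1 we extend (1) to an exact formula for the path norm cost $\overline P_L$, which coincides with $\overline R_L$ when $L=2$. For $f:\mathbb R\to\mathbb R$ and $L\ge3$,

$$\overline P_L(f)=\tfrac12\big(\overline R_2(f)+|f'(-\infty)|+|f'(+\infty)|\big).$$

So with one input, a third layer can halve the path norm and later layers gain nothing.

Our main result, Theorem 5.1, shows that with two inputs this saturation never occurs. For all $d\ge2$ and $L\ge2$ there is $f:\mathbb R^d\to\mathbb R$ with

$$\overline R_{L+1}(f)\le1\qquad\text{and}\qquad\overline R_L(f)=\overline P_L(f)=\infty .$$

The norm needed at depth $L$ grows polynomially in the inverse accuracy, and a gap is already visible on finite samples (Theorem 5.2).

Both results start from the familiar decomposition of a ReLU network into a difference of convex functions (Hartman, 1959; Zhang et al., 2018). In Section 4 we use it to define a local, multivariate substitute for $\int|f''|$. In Section 5 we show that the sum of this quantity over the discs of a suitable Cantor construction detects the depth of the network. Appendix B compares our results with earlier ones and credits the ideas we borrow.

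## 2 Deep Infinite Width ReLU Networks

A network of depth $L\ge2$ on $\mathbb R^d$, with arbitrary finite widths and a scalar output, computes

$$h_\theta(x)=W_L\big[\cdots W_2[W_1x+b_1]_++b_2\cdots\big]_++b_L .$$

Let $w$ be the vector of Euclidean norms of the rows of $W_1$. The Euclidean cost and the path norm (Neyshabur et al., 2015) are

$$C_L(\theta)=\frac1L\sum_{l=1}^L\|W_l\|_F^2,\qquad P_L(\theta)=|W_L|\,|W_{L-1}|\cdots|W_2|\,w,$$

where absolute values of matrices are entrywise. Biases are free. Following Savarese et al., set $R_L(f)=\inf\{C_L(\theta):h_\theta=f\}$ and

$$\overline R_L(f)=\lim_{\epsilon\to0}\ \inf\{C_L(\theta):\|h_\theta-f\|_\infty\le\epsilon\}.$$

Define $\overline P_L(f)$ in the same way from $P_L$.

Submultiplicativity of the Frobenius norm and the AM–GM inequality give

$$P_L(\theta)\le\prod_l\|W_l\|_F\le C_L(\theta)^{L/2}.\tag{2}$$

Thus $\overline P_L\le\overline R_L^{L/2}$. For $L=2$ equality holds, by rescaling each hidden unit. We will use three further elementary facts.

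- Rescaling the layers to equal norm gives $R_L(h_\theta)\le(\prod_l\|W_l\|_F)^{2/L}$. Hence $R_L(af)=|a|^{2/L}R_L(f)$.
- Placing networks side by side gives $R_L(f+g)\le R_L(f)+R_L(g)$.
- For $r>0$, passing from $h_\theta(x)$ to $r\,h_\theta((x-z)/r)$ changes only the biases.

Let $\mathcal N_1$ be the affine functions with gradient of length at most one, and let

$$\mathcal N_{L+1}=\Big\{b+\sum_{i=1}^m a_i[g_i]_+\ :\ m\in\mathbb N,\ b\in\mathbb R,\ g_i\in\mathcal N_L,\ \sum_i|a_i|\le1\Big\}.$$

Then $\mathcal N_L=\{h_\theta:P_L(\theta)\le1\}$. To see this, divide the input of each unit by its own path norm; a unit whose input has path norm zero is constant. Since $[g]_+=[[g]_+]_+$, we have $\mathcal N_L\subset\mathcal N_{L+1}$ for $L\ge2$.

**Lemma 2.1.** *Every $h\in\mathcal N_L$ equals $u-v$ for some convex $\frac12$-Lipschitz functions $u,v$ on $\mathbb R^d$.*

*Proof.* For affine $h$, take $u=h/2$ and $v=-h/2$. The property is preserved by adding constants, changing sign and taking convex combinations. It is preserved by the ReLU because $[u-v]_+=\max(u,v)-v$. ∎

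## 3 Functions of One Variable

For a continuous $f:\mathbb R\to\mathbb R$ whose distributional second derivative is a finite measure, write

$$V(f)=\int|f''|,\qquad E(f)=|f'(-\infty)|+|f'(+\infty)|.$$

We take $f'$ right-continuous. Let $\mathcal A$ be the class of such $f$ that have an affine asymptote at each end. Uniform approximation on the whole line forces this condition, and (1) is to be read for $f\in\mathcal A$. Since $|f'(+\infty)-f'(-\infty)|\le V(f)$, formula (1) says that $\overline R_2=\max(V,E)$.

**Theorem 3.1.** *Let $L\ge3$ and $f:\mathbb R\to\mathbb R$. If $f\notin\mathcal A$ then $\overline P_L(f)=\infty$. Otherwise*

$$\overline P_L(f)=\max\Big(\frac{V(f)+E(f)}2,\ E(f)\Big)=\frac{\overline R_2(f)+E(f)}2 .$$

*Proof.* **Lower bound.** Suppose that $h_m\in t\mathcal N_L$ converge uniformly to $f$. By Lemma 2.1 and the Arzelà–Ascoli theorem, $f=u-v$ with $u,v$ convex and $t/2$-Lipschitz. Write $u_\pm,v_\pm$ for their slopes at $\pm\infty$. Then

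$$\begin{aligned}V(f)+E(f)&\le(u_+-u_-)+(v_+-v_-)+|u_+-v_+|+|u_--v_-|\\&=2\max(u_+,v_+)-2\min(u_-,v_-)\le2t .\end{aligned}$$

Each $h_m$ is affine near $+\infty$, and for large $m$ they all have the same slope $\sigma$ there. So $f(x)-\sigma x$ is a uniform limit of functions that are constant near $+\infty$, and therefore has a finite limit. The same holds at $-\infty$. Hence $f\in\mathcal A$, and $E(f)=E(h_m)$ for large $m$.

On piecewise linear functions, $E$ is a seminorm with $E([ax+b]_+)=|a|$ and $E([g]_+)\le E(g)$. Thus $E\le1$ on $\mathcal N_L$, and $E(f)\le t$.

**Upper bound.** First let $f$ be piecewise linear with finitely many pieces. In the identity

$$f'=\int_0^\infty\big(\mathbf 1_{\{f'>t\}}-\mathbf 1_{\{f'<-t\}}\big)\,dt,$$

split each level set into its components. This gives a finite sum $f'=\sum_ia_i\mathbf 1_{I_i}$ over intervals. For $j=0,1,2$, let $m_j$ be the sum of $|a_i|$ over the intervals with $j$ finite endpoints. A jump of $f'$ produces one endpoint for each level that it crosses, so

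$$V(f)=m_1+2m_2,\qquad E(f)=m_1+2m_0 .$$

The indicators of $(p,\infty)$, $(-\infty,q)$ and $(p,q)$ have the primitives

$$[x-p]_+,\qquad-[q-x]_+,\qquad-\big[q-p-[x-p]_+\big]_+,$$

all of which lie in $\mathcal N_3$. The indicator of $\mathbb R$ has the primitive $[x]_+-[-x]_+\in2\mathcal N_3$. This represents $f$ with path norm at most $2m_0+m_1+m_2$.

If $m_0>0$, all the $a_i$ have the same sign. We can then use the almost everywhere identity

$$\mathbf 1_{\mathbb R}+\mathbf 1_{(p,q)}=\mathbf 1_{(p,\infty)}+\mathbf 1_{(-\infty,q)},$$

which replaces a cost of three by a cost of two, on a total weight of $\min(m_0,m_2)$. In all cases the resulting cost is

$$2m_0+m_1+m_2-\min(m_0,m_2)=\max\big(\tfrac12(V+E),E\big).$$

For general $f\in\mathcal A$, interpolate $f$ linearly on a fine grid of $[-T,T]$ and continue with the slopes $f'(\pm\infty)$. Because $f$ is Lipschitz and has asymptotes, these interpolants converge uniformly to $f$ as $T\to\infty$ and the mesh tends to zero. They have the same $E$ as $f$. Their $V$ is no larger, since their inner slopes are averages of $f'$ over consecutive intervals. Finally, $\mathcal N_3\subset\mathcal N_L$. ∎

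For the Euclidean cost we obtain the following bounds.

**Corollary 3.2.** *For $L\ge3$, the cost $\overline R_L$ is finite exactly on $\mathcal A$. If $f\in\mathcal A$ is bounded above or below, then*

$$\tfrac12\big(\overline R_2(f)+E(f)\big)\le\overline R_L(f)^{L/2}\le\overline R_2(f),$$

*and the ratio $\overline R_L^{L/2}/\overline R_2$ attains both $\frac12$ and $1$. For arbitrary $f\in\mathcal A$, the inequalities hold with the right side multiplied by $2^{L/2-1}$.*

*Proof.* The lower bound follows from (2) and Theorem 3.1. A two-layer network $h$ that is bounded on one side equals $[h+b]_+-b$ or $b-[b-h]_+$ for large $b$. So it can be deepened by single units without changing the product of the Frobenius norms.

Any two-layer network is, up to a constant, a difference of two nonnegative ones whose costs $c_1,c_2$ add up to its own. The general bound follows from $c_1^{2/L}+c_2^{2/L}\le2^{1-2/L}(c_1+c_2)^{2/L}$.

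The ratio is $1$ for $[x]_+$. It is $\frac12$ for the hat $[1-[x]_+-[-x]_+]_+$, which has $\overline R_2=4$ and a product of Frobenius norms equal to $2$. ∎

Depth thus changes which univariate functions are preferred. The hat is more expensive than $3[x]_+$ at depth two, and cheaper at every larger depth. Linear splines nevertheless remain optimal interpolants for the path norm.

**Corollary 3.3.** *Let $x_1<\dots<x_N$ with $N\ge2$, and put $\sigma_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$. For every $L\ge3$, the least path norm of a network fitting the points $(x_i,y_i)$ is*

$$\frac12\Big(|\sigma_1|+\sum_{i=1}^{N-2}|\sigma_{i+1}-\sigma_i|+|\sigma_{N-1}|\Big).$$

*It is attained by the linear spline through the points, extended by constants.*

*Proof.* The construction in Theorem 3.1 gives this value for the spline. For any interpolant $f$ and any $t_i\in(x_i,x_{i+1})$, the sequence $0,f'(t_1),\dots,f'(t_{N-1}),0$ has variation at most $V(f)+E(f)$. Average over the $t_i$ and apply Theorem 3.1. ∎

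## 4 A Local Cost in Terms of Convex Functions

To pass to the plane we need to measure how nonlinear a function is on a small set. All discs below are open, and $B=B(0,1)\subset\mathbb R^2$. A *$\lambda$-decomposition* of $g$ on a disc $U$ is an identity $g=\ell+u-v$ on $U$, with $\ell$ affine and $u,v$ convex and $\lambda$-Lipschitz. Define

$$\nu_U(g)=\inf\{\lambda: g\text{ has a }\lambda\text{-decomposition on }U\}.$$

On an interval, the same definition gives a number between $\frac14\int_U|g''|$ and $\frac12\int_U|g''|$.

The seminorm $\nu_U$ vanishes on affine functions and increases with $U$. By Lemma 2.1 it is at most $\frac12$ on $\mathcal N_L$. It is also scale invariant:

$$\nu_{B(z,r)}(g)=\nu_B\big(r^{-1}g(z+r\,\cdot)\big).\tag{3}$$

A $\lambda$-decomposition of $g$ gives $[g]_+=\max(\ell+u,v)-v$, so

$$\nu_U([g]_+)\le|\nabla\ell|+\lambda.\tag{4}$$

Second differences with step $e$ of a convex $\lambda$-Lipschitz function lie in $[0,2\lambda|e|]$. Hence, whenever $z\pm e\in U$,

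$$|g(z+e)+g(z-e)-2g(z)|\le2|e|\,\nu_U(g).\tag{5}$$

Our first lemma implies that on an $n\times n$ grid of discs, the local costs add up to only $O(n)$ times the global cost.

**Lemma 4.1.** *If $B(p,r)$, $p\in\Lambda$, are disjoint discs in $B$, then*

$$\sum_{p\in\Lambda}\nu_{B(p,r/4)}(g)\le\frac{32}{r}\,\nu_B(g).$$

*Proof.* Let $u$ be convex and $\lambda$-Lipschitz on $B$. It suffices to find affine functions $\ell_p$ such that the Lipschitz constants of $u-\ell_p$ on $B(p,r/4)$ sum to at most $16\lambda/r$. We may assume that $u$ is smooth on $\mathbb R^2$. Indeed, we can extend it to a convex $\lambda$-Lipschitz function, mollify, and pass to a subsequence along which the $\ell_p$ chosen below converge.

Let $\ell_p$ be the tangent plane of $u$ at $p$, and put $w=u-\ell_p\ge0$ and $\mu_p=\int_{B(p,r)}\Delta u$. For $0<t\le r$, convexity and $w(p)=0$ give

$$\mu_p\ge\int_{\partial B(p,t)}\partial_{\mathbf n}w\ge\frac1t\int_{\partial B(p,t)}w .$$

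So the mean of $w$ on each of these circles, and hence on $B(p,r)$, is at most $\mu_p/(2\pi)$.

For $z\in B(p,r/2)$, the value $w(z)$ is at most the mean of $w$ on $B(z,r/2)$, and so at most $2\mu_p/\pi$. By convexity and $w\ge0$, it follows that $|\nabla w|\le8\mu_p/(\pi r)$ on $B(p,r/4)$. Finally, $\sum_p\mu_p\le\int_B\Delta u\le2\pi\lambda$. ∎

The second lemma says that the zero set of a nearly affine function turns very little. For three distinct points, define the *turn*

$$\tau(z,z',z'')=\left|\frac{z''-z'}{|z''-z'|}-\frac{z'-z}{|z'-z|}\right| .$$

**Lemma 4.2.** *Let $g=\ell+u-v$ be a $\lambda$-decomposition on $B$ with $A=|\nabla\ell|>16\lambda$. Any finite set of zeros of $g$ in $B$ can be ordered as $z_1,\dots,z_m$ so that*

$$\sum_{i=1}^{m-1}|z_{i+1}-z_i|\le4,\qquad T:=\sum_{i=2}^{m-1}\tau(z_{i-1},z_i,z_{i+1})\le\frac{16\lambda}{A}.$$

*Proof.* Rotate so that $\nabla\ell=(0,A)$. The second coordinates of two zeros $z,z'$ differ by at most $(2\lambda/A)|z-z'|\le|z-z'|/8$. Their first coordinates are therefore distinct, and we order the zeros by them. The unit vector from $z_i$ to $z_{i+1}$ is $e_i=(\sqrt{1-t_i^2},t_i)$ with $|t_i|\le1/8$. This gives the length bound, and also $T\le2\sum_i|t_i-t_{i-1}|$.

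Put $d_i(u)=(u(z_{i+1})-u(z_i))/|z_{i+1}-z_i|$. If $\gamma$ is a subgradient of $u$ at $z_i$, then $d_i(u)\ge\gamma\cdot e_i$ and $d_{i-1}(u)\le\gamma\cdot e_{i-1}$. Hence

$$d_i(u)-d_{i-1}(u)\ge-\lambda|e_i-e_{i-1}|.$$

These increments sum to at most $2\lambda$, and their negative parts sum to at most $\lambda T$. So $\sum_i|d_i(u)-d_{i-1}(u)|\le2\lambda(1+T)$, and likewise for $v$.

Since $g$ vanishes at every $z_i$, we have $At_i=d_i(v)-d_i(u)$. Therefore $T\le(8\lambda/A)(1+T)$, and $8\lambda/A<\frac12$ gives the claim. ∎

## 5 Separating All Depths in Higher Dimensions

**Theorem 5.1.** *For every $d\ge2$ and $K\ge3$ there are $f:\mathbb R^d\to\mathbb R$ with $\overline R_K(f)\le1$, and $\epsilon_0>0$, such that the following holds. If $2\le L<K$ and $0<\epsilon\le\epsilon_0$, then every network of depth $L$ and any width with $|h_\theta-f|\le\epsilon$ on $[0,1]^d$ satisfies*

$$C_L(\theta)^{L/2}\ge P_L(\theta)\ge\epsilon^{-\frac{K-L}{12K}}.$$

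*In particular, $\overline R_L(f)=\overline P_L(f)=\infty$.*

We will derive this from a statement about finite networks and finite samples.

**Theorem 5.2.** *There is an absolute constant $c\in(0,1)$ with the following property. For all $K\ge3$ and $n\ge1$, there are a network $F_n$ on $\mathbb R^2$ of depth $K$, width $4n$ and cost $C_K\le1$, and a set $X\subset B$ of at most $3n^{2(K-2)}$ points, such that for every network of depth $L\ge2$,*

$$\max_X|h_\theta-F_n|\le(c/n^3)^{K-2}\quad\Longrightarrow\quad P_L(\theta)\ge c^{K-2}\,n^{(K-L)/4}.$$

Each missing layer thus contributes a factor $n^{1/4}$ to the lower bound.

The proof uses a grid whose rows and columns have been shifted. This additive structure lets a single hidden layer map all the grid discs onto $B$. The shifts ensure that a nearly straight curve meets far fewer than $n$ of the discs.

**Lemma 5.3.** *There is an absolute constant $\kappa\in(0,\frac14]$ with the following property. For $n\ge1$, put $s=1/(2n)$ and $\rho=\kappa/(32n^2)$. There are vectors $\xi_i,\zeta_j\in\mathbb R^2$ of length at most $s/10$, and a set $\Lambda$ of at least $n^2/2$ of the points*

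$$p_{ij}=(is,js)+\xi_i+\zeta_j,\qquad1\le i,j\le n,$$

*such that $\tau(z,z',z'')\ge\kappa/n$ whenever $z,z',z''$ lie in three different discs $B(p,\rho)$, $p\in\Lambda$, and $|z-z'|,|z'-z''|\le sn^{1/4}$.*

The proof is in Appendix A. Fix such a set, write $B_p=B(p,\rho)$, and put $M=4352+32/\kappa$. The discs $B(p,s/4)$ are disjoint and lie in $B$, and $\rho\le s/16$. So Lemma 4.1 gives

$$\sum_{p\in\Lambda}\nu_{B_p}(g)\le256\,n\,\nu_B(g).\tag{6}$$

The key step is that a unit can achieve the full factor $n$ in (6) only if its input is already nonlinear.

**Lemma 5.4.** *If $\nu_B(g)<\infty$, then*

$$\sum_{p\in\Lambda}\nu_{B_p}([g]_+)\le M\Big(n\,\nu_B(g)+n^{3/4}\,\nu_B([g]_+)\Big).$$

*Proof.* Take $\lambda>\nu_B(g)$ and a $\lambda$-decomposition $g=\ell+u-v$ on $B$, and put $A=|\nabla\ell|$. It suffices to prove the inequality with $\lambda$ in place of $\nu_B(g)$.

If $A\le16\lambda$, then $\nu_B([g]_+)\le17\lambda$ by (4), and (6) bounds the sum by $4352\,n\lambda$.

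Suppose that $A>16\lambda$. On a disc where $g$ has no zero, $[g]_+$ equals $g$ or $0$. By (6), these discs contribute at most $256\,n\lambda$. Let $m$ be the number of remaining discs; we may assume $m\ge1$.

Choose one zero in each remaining disc, and order these zeros by Lemma 4.2. At most $8n^{3/4}$ steps are longer than $sn^{1/4}$. At each interior vertex not adjacent to such a step, the turn is at least $\kappa/n$ by Lemma 5.3. Hence

$$m\le2+16n^{3/4}+\frac{16n\lambda}{\kappa A}.$$

By (4), each of these discs contributes at most $2A$. Together they contribute at most $36n^{3/4}A+32n\lambda/\kappa$.

It remains to bound $A$. Let $z\in B$ be a zero of $g$, and let $e$ be a short vector in the direction of $\nabla\ell$. Then $g(z+e)\ge(A-2\lambda)|e|\ge A|e|/2$. Applying (5) to $[g]_+$ gives $A\le4\nu_B([g]_+)$. ∎

We now iterate. Let $\mathcal D_0=\{B\}$, and obtain $\mathcal D_{k+1}$ by replacing each $B(z,\rho^k)\in\mathcal D_k$ with the discs $B(z+\rho^kp,\rho^{k+1})$, $p\in\Lambda$.

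**Lemma 5.5.** *For every $k\ge0$ and every network of depth $L\ge2$,*

$$\sum_{U\in\mathcal D_k}\nu_U(h_\theta)\le(2M)^k\,n^{(3k+L-2)/4}\,P_L(\theta).$$

*Proof.* Let $S(L,k)$ be the supremum of the left side over $\mathcal N_L$. We have $S(1,k)=0$ and $S(L,0)\le\frac12$.

Let $L\ge2$ and $k\ge1$. The sum is a seminorm that vanishes on constants, so it suffices to consider $[g]_+$ with $g\in\mathcal N_{L-1}$. Using (3), apply Lemma 5.4 in each disc of $\mathcal D_{k-1}$ and add. Since $[g]_+\in\mathcal N_L$, we get

$$S(L,k)\le Mn\,S(L-1,k-1)+Mn^{3/4}\,S(L,k-1).$$

By induction on $k$, each term on the right is at most $M(2M)^{k-1}n^{(3k+L-2)/4}$. The lemma follows by homogeneity. ∎

*Proof of Theorem 5.2.* **The network.** Define continuous maps $\alpha,\beta:\mathbb R\to\mathbb R^2$ by

$$\alpha(x)=(x-is,0)-\xi_i\ \text{ for }|x-is|\le s/3,\qquad\beta(y)=(0,y-js)-\zeta_j\ \text{ for }|y-js|\le s/3.$$

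Interpolate linearly between these intervals, and extend by constants at both ends. Each map has norm at most $s/2$, and the gaps have length $s/3$. So each map has at most $2n$ breakpoints, all in $(0,1)$, at which its derivative jumps by a vector of length at most $4$.

Put $\Phi(x,y)=(\alpha(x)+\beta(y))/\rho$. With one unit per breakpoint,

$$\Phi(z)=G[Wz+b]_++b',\qquad\|W\|_F\le2\sqrt n,\quad\|G\|_F\le8\sqrt n/\rho .$$

Let $k=K-2$ and $\mathbf e=(1,0)^\top$, write $\Phi^k$ for the $k$-th iterate, and define

$$F_n=\Big(\frac{\rho}{16n}\Big)^k\big[\mathbf e^\top\Phi^k\big]_+ .$$

The weight matrices of this network are $W$, then $k-1$ copies of $WG$, then $\mathbf e^\top G$, and finally the scalar $(\rho/16n)^k$. It has depth $K$, and the product of the Frobenius norms is at most one. After rescaling the layers, $C_K\le1$.

**The lower bound.** Since $s/5+\rho<s/3$, we have $\Phi(z)=(z-p)/\rho$ on each $B_p$. By induction, $\Phi^k(x)=(x-z)/\rho^k$ on each $U=B(z,\rho^k)\in\mathcal D_k$. So on $U$,

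$$F_n(x)=a\,[x_1-z_1]_+,\qquad a=(16n)^{-k}.$$

Let $t=\rho^k/2$, and let $X$ consist of the points $z$ and $z\pm t\mathbf e$ for all these discs. On each such triple, the second difference of $F_n$ is $at$.

Take $c=1/(256M)\le\kappa/8192$, so that $(c/n^3)^k\le at/8$. If $h_\theta$ is this close to $F_n$ on $X$, its second difference on each triple is at least $at/2$. By (5), $\nu_U(h_\theta)\ge a/4$ for all $U\in\mathcal D_k$. There are at least $(n^2/2)^k$ such discs, so Lemma 5.5 yields

$$\frac14\Big(\frac n{32}\Big)^k\le(2M)^kn^{(3k+L-2)/4}P_L(\theta).$$

Hence $P_L(\theta)\ge\frac14(64M)^{-k}n^{(K-L)/4}\ge c^kn^{(K-L)/4}$. ∎

*Proof of Theorem 5.1.* It suffices to treat $d=2$. For larger $d$ we let $f$ ignore the other coordinates, and fixing those coordinates in a network does not increase its path norm.

The function $F_n$ is bounded by one, and it is constant on each of $(-\infty,-1]^2$ and $[1,\infty)^2$. Write the square $Q_j=[\frac1{j+1},\frac1j]^2$ as $z_j+r_j[-1,1]^2$, put $a_j=(2j^2)^{-K/2}$, and define

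$$f(x)=\sum_{j\ge1}a_jr_j\,F_{2^j}\Big(\frac{x-z_j}{r_j}\Big).$$

The series converges uniformly on $\mathbb R^2$. Its partial sums have $R_K\le\sum_j(2j^2)^{-1}<1$, so $\overline R_K(f)\le1$.

On $Q_j$, every term except the $j$-th is constant. Let $\epsilon_j=a_jr_j(c\,8^{-j})^{K-2}$, and choose $j$ with $\epsilon_{j+1}<\epsilon\le\epsilon_j$. For a suitable constant $b$, the network

$$x\mapsto\frac{h_\theta(z_j+r_jx)-b}{a_jr_j}$$

has path norm $P_L(\theta)/a_j$ and satisfies the hypothesis of Theorem 5.2 with $n=2^j$. Therefore, as $\epsilon\to0$,

$$\log_2P_L(\theta)\ge\frac{K-L}4\,j-O_K(\log j),\qquad\log_2\frac1\epsilon=3(K-2)\,j+O_K(\log j).$$

Since $12(K-2)<12K$, the claimed bound holds for all small enough $\epsilon$. ∎

**Corollary 5.6.** *For $d\ge2$, the spaces $\{\overline R_L<\infty\}$, $L\ge2$, form a strictly increasing sequence, and so do the spaces $\{\overline P_L<\infty\}$. For $d=1$, they all equal $\mathcal A$.*

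*Proof.* The inclusions follow from $h=[h]_+-[-h]_+$. Strictness follows from Theorem 5.1 and (2). The case $d=1$ is contained in Section 3. ∎

**Corollary 5.7.** *There is an absolute constant $n_0$ such that, for every $K\ge4$, some network on $\mathbb R^2$ of depth $K$, width $4n_0$ and cost $C_K\le1$ has $\overline P_L\ge2^K$ and $\overline R_L\ge4^{K/L}$ for all $2\le L\le K/2$.*

*Proof.* Apply Theorem 5.2 with $n_0$ chosen so that $c\,n_0^{1/8}\ge2$. ∎

## 6 Discussion

Whether depth matters under norm control depends on the input dimension, and the change occurs between $d=1$ and $d=2$. Along any line, a network of unit path norm has $\int|f''|\le2$ whatever its depth. The benefit of depth therefore cannot come from additional oscillation along lines, as Nakhleh and Nowak (2026) observed. It comes from how the nonlinearity is arranged in the plane. By Lemma 5.5, each scale at which the nonlinearity is fully spread over a shifted grid uses up one layer.

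Our lower bounds concern the path norm. They therefore apply to every cost that dominates it, including Euclidean costs that also penalize the biases.

Several questions remain. In one dimension we have computed the path norm exactly, but for $L\ge3$ we determine the Euclidean cost only within the bounds of Corollary 3.2. We do not claim that the exponent in Theorem 5.1 is optimal. In particular, we do not know whether it must tend to zero for adjacent depths as $K$ grows. Finally, we have shown that the spaces in Corollary 5.6 are distinct, but an intrinsic description of them for $d\ge2$ and $L\ge3$ is still missing.

# Appendix

## A Proof of Lemma 5.3

We use the probabilistic deletion method, and measure lengths in units of $s$. Choose the $2n$ vectors $\xi_i,\zeta_j$ independently and uniformly in the disc of radius $1/10$. Each $p_{ij}$ is within $1/5$ of $(i,j)$, so distinct points are at least $3/5$ apart.

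Put $D=2n^{1/4}$ and $\eta=2\kappa/n$. Since $\kappa\le\frac14$, we have $\eta\le\frac12$ and $\eta D\le1$. Call an ordered triple of distinct points $p,p',p''$ *bad* if

$$|p-p'|\le D,\qquad|p'-p''|\le D,\qquad\tau(p,p',p'')\le\eta .$$

In a bad triple, the angle at $p'$ exceeds $\pi/2$ and has sine at most $\eta$. Consequently each of the three points is within $\eta D$ of the line through the other two, and $p'$ is within $\eta D\le1$ of the segment $[p,p'']$.

**Few triples can be bad.** There are $n^2$ choices for the index of $p$. The index of $p''$ lies within $2D+2/5$ of it, which leaves $O(D^2)$ choices. The index of $p'$ lies within $7/5$ of the segment joining these two indices, which leaves $O(D)$ choices.

**Each is unlikely to be bad.** Among three distinct pairs $(i,j)$, one has a value of $i$ or of $j$ that neither of the others has. Otherwise all three would agree in both coordinates. Condition on all the random vectors except the one belonging to that value. Two of the points are then fixed, and the third is uniform in a disc of radius $1/10$. It falls within $\eta D$ of the line through the other two with probability at most

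$$\frac{2\eta D\cdot(1/5)}{\pi/100}\le13\,\eta D .$$

The expected number of bad triples is thus $O(n^2D^4\eta)=O(\kappa n^2)$, with an absolute implied constant. Fix $\kappa$ so that this is at most $n^2/2$. Take an outcome with at most $n^2/2$ bad triples, delete the middle point of each, and let $\Lambda$ be the set that remains.

**From points to discs.** In our units the discs have radius $\delta=\kappa/(16n)$. If $z,z',z''$ are as in the lemma, their centers are at consecutive distances at most $n^{1/4}+2\delta\le D$. So the turn of the centers exceeds $2\kappa/n$.

For nonzero vectors, $\big|x/|x|-y/|y|\big|\le2|x-y|/|x|$. Moving from the centers to $z,z',z''$ therefore changes each of the two unit directions by at most $20\delta/3$. The turn changes by at most $40\delta/3<\kappa/n$, which proves the lemma. ∎

## B Relationship to Earlier Depth Separations

**Spaces on compact domains.** The upper bound in Theorem 5.1 uses uniform convergence on all of $\mathbb R^d$, while the lower bound uses only a cube. After a translation and dilation, Corollary 5.6 for $d\ge2$ therefore also holds for uniform limits on any compact set $\Omega$ with nonempty interior.

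This covers the ReLU variation spaces of Nakhleh and Nowak (2026), with first-layer weights and biases in balls about the origin. They show that these spaces agree with the tree-like spaces of E and Wojtowytsch (2020). Their norms charge for biases, but this does not change the spaces. Indeed, fix $x_0\in\Omega$ and $g\in\mathcal N_L$, and let $b$ be $g(x_0)$ clipped to $[-\operatorname{diam}\Omega,\operatorname{diam}\Omega]$. Since $g$ is $1$-Lipschitz,

$$[g]_+-[g(x_0)]_+=[g-g(x_0)+b]_+-[b]_+\quad\text{on }\Omega .$$

By induction on $L$, the variation norm of $g-g(x_0)$ is bounded uniformly over $g\in\mathcal N_L$.

**Separation in width.** Telgarsky (2016) separates depths by the number of units required. Safran (2026) proves an exponential width separation between all adjacent depths as the dimension grows. Their targets are piecewise linear with finitely many pieces. In the plane, every such function is computed exactly at depth three (Arora et al., 2018; see Brunck et al., 2026, for higher dimensions), and so has finite cost there. This is why Theorem 5.1 uses an infinite series. Theorem 5.2 shows that reduction to depth three cannot be carried out with a bounded increase in norm.

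**Techniques.** Building a hard function by iterating a many-to-one map is Telgarsky's idea. Removing one layer at a time by restricting the input is the method of random restrictions from circuit complexity, as used by Impagliazzo, Paturi and Saks (1997). Here the restrictions are to the discs $B_p$. Grids with perturbed rows and columns, designed so that convex curves contain few of their points, go back to Valtr (1992).
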